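\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Deterministic gradient sampling without semismoothness:\\ a sharp condition for termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic gradient sampling relies on a subroutine that turns a direction of insufficient descent into a new element of the Goldstein $\varepsilon$-subdifferential. Gebken proved that a bisection does this in finitely many steps if the objective is weakly lower semismooth. We show that a safeguarded bisection terminates, for arbitrary choices of subgradients, whenever the Clarke subdifferential is minimal. This assumption cannot be weakened: if it fails in dimension at least two, then after adding a suitable linear function there is an instance on which no correct deterministic method terminates. If the subgradients equal the gradient almost everywhere, then our method terminates for every locally Lipschitz function, for almost every position of its sampling grid. We also prove an optimal bound on the number of iterations. It leads to a deterministic method that certifies an $(\varepsilon,\delta)$-critical point of a semialgebraic Lipschitz function with $O(\varepsilon^{-1}\delta^{-3})$ evaluations.
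\end{abstract}

\section{Introduction}

A single subgradient of a locally Lipschitz function $f:\R^n\to\R$ need not provide a direction of descent. The \emph{Goldstein $\varepsilon$-subdifferential} $\partial_\varepsilon f(x_0)$ \cite{Go77}, which combines the Clarke subgradients from a ball around $x_0$, does provide one unless it contains zero. An algorithm, however, only ever knows a finite subset $W$ of it. In \emph{random gradient sampling} \cite{BLO05,BCL20}, $W$ consists of gradients at random points, and convergence is usually proved for functions that are continuously differentiable on an open set of full measure. In \emph{deterministic gradient sampling} \cite{MY12,GP21}, $W$ grows by one element at a time. Whenever the direction obtained from $W$ fails a descent test, a subroutine has to find an $\varepsilon$-subgradient outside of $\conv(W)$. The convergence theory of this approach rests on the termination of the subroutine.

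The known termination results require some form of semismoothness. Gebken \cite[Theorem 1]{Ge23} showed that a bisection along the failed direction terminates if $f$ is weakly lower semismooth. Line searches of Mifflin's type \cite{Mi77a,MS23} work with weak upper semismoothness. Kong and Lewis \cite{KL22} assume directional semismoothness and an oracle whose subgradients reproduce directional derivatives, and they bound the number of steps by a modulus of nonconvexity. Logarithmic bounds are available for weakly convex and for smooth functions \cite{DDL22,JKL23}. Randomized subroutines, in contrast, can handle every Lipschitz function, provided that gradients can be evaluated almost everywhere \cite{DDL22}. Recent work \cite{DY26,Ko26a} shows that the deterministic worst-case cost of finding an approximately critical point is exponential in $n$. The corresponding upper bound in \cite{DY26} uses a known Lipschitz constant and returns a point rather than a subgradient. These results leave open for which functions a new $\varepsilon$-subgradient can be computed deterministically at all.

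The purpose of this article is to answer this question. We combine a bisection with occasional evaluations at other points of the $\varepsilon$-ball and obtain the following results.
\begin{enumerate}
\item The method terminates for arbitrary choices of subgradients if the Clarke subdifferential of $f$ is \emph{minimal}. This covers weakly lower and weakly upper semismooth functions, Clarke regular functions, path differentiable functions and the standard class of random gradient sampling. For $n\ge2$, it is the largest class closed under the addition of linear functions on which any correct deterministic method always terminates (Theorem \ref{thm:main}).
\item If the subgradients equal the gradient almost everywhere, then local Lipschitz continuity suffices, except for a null set of positions of the sampling grid (Theorem \ref{thm:ae}). Such an exception is unavoidable, even for differentiable functions and exact gradients (Theorem \ref{thm:diff}).
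\item The number of iterations is at most $N_0+\lfloor\log_2\kappa\rfloor$, where $N_0$ counts oscillations along the search direction and $\kappa$ is a ratio of slopes. There is a matching lower bound (Theorem \ref{thm:count}). For the complete descent method, this yields $O(\varepsilon^{-1}\delta^{-3})$ evaluations on semialgebraic Lipschitz functions (Theorem \ref{thm:descent}). The bound of \cite{KL22} has the order $\varepsilon^{-1}\delta^{-4}$ already for piecewise affine functions.
\end{enumerate}
Several ingredients come from earlier work. The rule of keeping the steeper half of an interval is that of \cite[Algorithm 3.1]{KL22}, see also \cite{DDL22}. Minimal subdifferentials, and the fact that they can be recovered from dense sets of points, were studied by Borwein and Moors \cite{Bo91,BM97}. The sufficiency part of Theorem \ref{thm:main} is an algorithmic use of this fact. Our negative results use resisting oracles, as do \cite{JKL23,DY26,Ko26a}, and Theorem \ref{thm:diff} uses a device of Katznelson and Stromberg \cite{KS74}.

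We proceed as follows. Section \ref{sec:basics} states the subproblem, shows that sampling on a line is not enough, and recalls minimality. Section \ref{sec:method} contains the method and its analysis. Examples follow in Section \ref{sec:examples} and open questions in Section \ref{sec:conclusion}. Theorem \ref{thm:diff} is proved in Appendix \ref{sec:appendix}.

\section{Computing new subgradients of nonsmooth functions}\label{sec:basics}

Throughout, $f:\R^n\to\R$ is locally Lipschitz, $\partial f$ is its Clarke subdifferential and $B_\varepsilon(x)$ is the closed Euclidean ball. We write
\[
\partial_\varepsilon f(x):=\conv\Big(\bigcup_{y\in B_\varepsilon(x)}\partial f(y)\Big),
\qquad
\ell(x,d):=\min_{\xi\in\partial f(x)}\langle\xi,d\rangle .
\]
We need three facts from \cite{Cl90}. First, $\partial f$ is locally bounded and upper semicontinuous with nonempty, compact and convex values (Propositions 2.1.2 and 2.1.5). In particular, $\ell(\cdot,d)$ is lower semicontinuous. Second, by the mean value theorem (Theorem 2.3.7), $f(y)-f(x)=\langle\xi,y-x\rangle$ for a subgradient $\xi$ at a point strictly between $x$ and $y$. Third, $\partial f(x)$ is the convex hull of the limits of gradients along sequences that tend to $x$ and avoid any given null set (Theorem 2.5.1). Hence, for open $U\subseteq\R^n$,
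\begin{equation}\label{eq:ae}
\langle\nabla f,d\rangle\le\alpha\ \text{ a.e.\ in }U
\quad\Longrightarrow\quad
\langle\xi,d\rangle\le\alpha\quad\forall x\in U,\ \xi\in\partial f(x).
\end{equation}

\subsection{The subproblem in deterministic gradient sampling}

An \emph{oracle} for $f$ is any map $g$ with $g(x)\in\partial f(x)$ for all $x$. An \emph{evaluation} at $x$ reveals $f(x)$ and $g(x)$. An \emph{input} for $f$ is a tuple $(x_0,\varepsilon,c,v)$ with $x_0\in\R^n$, $\varepsilon>0$, $c\in(0,1)$ and $v\in\R^n\setminus\{0\}$ for which the descent along $v$ is insufficient, i.e.,
\begin{equation}\label{eq:input}
f(x_0+Tv)>f(x_0)-c\varepsilon\|v\|,\qquad T:=\varepsilon/\|v\|.
\end{equation}
A \emph{solution} for this input is a vector $\xi\in\partial_\varepsilon f(x_0)$ with
\begin{equation}\label{eq:test}
\langle\xi,v\rangle>-c\|v\|^2 .
\end{equation}
In gradient sampling, $-v$ is the shortest vector in $\conv(W)$. Then $\langle w,v\rangle\le-\|v\|^2$ for all $w\in\conv(W)$, so every solution lies outside of $\conv(W)$. Solutions always exist. In fact,
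\begin{equation}\label{eq:positive}
\{y:\ \|y-x_0\|<\varepsilon,\ \langle\nabla f(y),v\rangle>-c\|v\|^2\}\quad\text{has positive measure},
\end{equation}
since otherwise \eqref{eq:ae} and the mean value theorem would contradict \eqref{eq:input}.

The function $f$ is \emph{weakly lower semismooth} if
\begin{equation}\label{eq:wls}
\limsup_{i\to\infty}\,\langle\xi_i,d\rangle\le\liminf_{r\searrow0}\frac{f(x+rd)-f(x)}{r}
\end{equation}
whenever $x,d\in\R^n$, $r_i\searrow0$ and $\xi_i\in\partial f(x+r_id)$. It is \emph{weakly upper semismooth} if $-f$ has this property. The main theorem of \cite{Ge23} states that for weakly lower semismooth $f$, a certain bisection of $[0,T]$ finds a solution of the form $g(x_0+tv)$ in finitely many steps, for every input and every oracle. The next example shows that within the standard class of random gradient sampling, there may be no solution of this form.

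\begin{example}\label{ex:line}
Let $\chi\in C^\infty(\R)$ have compact support in $(1,2)$ and equal $1$ near $3/2$. Define
\[
f:\R^2\to\R,\qquad f(x):=\sum_{k=1}^\infty2^{-k}\chi(2^kx_2)\sin(2^kx_1).
\]
The summands have disjoint supports and uniformly bounded gradients, so $f$ is Lipschitz. It vanishes on the axis $\{x_2=0\}$ and is $C^\infty$ off this axis. At the points $((2i+1)\pi2^{-k},\,3\cdot2^{-k-1})$, $i\in\Z$, $k\in\N$, its gradient is $-e_1$. These points accumulate at every point of the axis. Thus we obtain an oracle by setting $g:=-e_1$ on the axis and $g:=\nabla f$ elsewhere.

For $x_0=0$ and $W=\{g(0)\}$, the direction is $v=e_1$, and \eqref{eq:input} holds for all $\varepsilon$ and $c$. But $\langle g(x_0+tv),v\rangle=-1<-c$ for every $t\in\R$. So the bisection of \cite{Ge23} does not terminate, and neither does any other procedure, deterministic or random, that tests subgradients on the search line.
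\end{example}

For our converse results, we have to specify which algorithms we compare with. A \emph{method} is a deterministic rule that receives the input and the evaluations at $x_0$ and $x_0+Tv$. Based on the information collected so far, it either requests an evaluation at a further point of $\R^n$, or stops and returns a vector. This vector does not have to be one of the evaluated subgradients. As in \cite{Ge23}, no other information about $f$, such as a Lipschitz constant, is supplied. We call a method \emph{correct} if, on $C^\infty$ functions, it never returns a vector that is not a solution. Correctness does not include termination.

\subsection{Minimal subdifferentials}

Following \cite{Bo91,BM97}, we call $\partial f$ \emph{minimal} if the only upper semicontinuous map $S$ with nonempty, compact and convex values $S(x)\subseteq\partial f(x)$ is $\partial f$ itself. This property is not affected by adding a linear function to $f$ or by changing its sign. The following characterization is standard in that theory, and we prove it for completeness.

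\begin{lemma}\label{lem:minimal}
The map $\partial f$ is minimal if and only if for all open $U\subseteq\R^n$, $d\in\R^n$ and $\alpha\in\R$,
\begin{equation}\label{eq:minimal}
\ell(\cdot,d)\le\alpha\ \text{ on }U\quad\Longrightarrow\quad\langle\nabla f,d\rangle\le\alpha\ \text{ a.e.\ in }U.
\end{equation}
\end{lemma}
\begin{proof}
Let $\partial f$ be minimal and $\ell(\cdot,d)\le\alpha$ on $U$. Put $S(x):=\{\xi\in\partial f(x):\langle\xi,d\rangle\le\alpha\}$ for $x\in U$ and $S(x):=\partial f(x)$ otherwise. These sets are nonempty, compact and convex. The map $S$ is locally bounded, and its graph is closed because $U$ is open. So $S$ is upper semicontinuous, and $S=\partial f$ gives \eqref{eq:minimal}.

Conversely, assume \eqref{eq:minimal}, let $S$ be as in the definition and suppose that $\xi\in\partial f(x)\setminus S(x)$. There are $d$ and $\alpha$ with $\max_{\zeta\in S(x)}\langle\zeta,d\rangle<\alpha<\langle\xi,d\rangle$. By upper semicontinuity of $S$, we have $\ell(\cdot,d)\le\alpha$ near $x$. Then \eqref{eq:minimal} and \eqref{eq:ae} give $\langle\xi,d\rangle\le\alpha$, a contradiction.
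\end{proof}

\begin{lemma}\label{lem:classes}
The map $\partial f$ is minimal if
\begin{enumerate}
\item[(i)] $f$ is weakly lower or weakly upper semismooth, or
\item[(ii)] $\partial f(x)$ is a singleton for almost every $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By a change of sign, it suffices to treat the lower case. Let $\ell(\cdot,d)\le\alpha$ on $U$, and let $f$ be differentiable at $x\in U$. Choose $r_i\searrow0$ and $\xi_i\in\partial f(x-r_id)$ with $\langle\xi_i,d\rangle\le\alpha$. Then \eqref{eq:wls} for the direction $-d$ gives $-\alpha\le-\langle\nabla f(x),d\rangle$, which proves \eqref{eq:minimal}.

(ii) In this case $\ell(\cdot,d)=\langle\nabla f,d\rangle$ almost everywhere.
\end{proof}

Case (ii) is that of the \emph{essentially smooth} functions of \cite{BM97}. It includes Clarke regular functions and functions that are $C^1$ on an open set of full measure, such as the one in Example \ref{ex:line}. By \cite{BP21}, it also includes the \emph{path differentiable} functions. These are the functions for which every absolutely continuous curve $\gamma$ satisfies
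\begin{equation}\label{eq:chain}
(f\circ\gamma)'(t)=\langle\xi,\gamma'(t)\rangle\quad\forall\xi\in\partial f(\gamma(t)),\quad\text{for almost every }t.
\end{equation}

\section{Safeguarded bisection method}\label{sec:method}

In this section, we define the method, determine when it terminates and bound its cost.

\subsection{Derivation of the method}

Fix an input. As in \cite{GP21,Ge23}, consider
\[
h(t):=f(x_0+tv)-f(x_0)+ct\|v\|^2 .
\]
We call $s([a,b]):=(h(b)-h(a))/(b-a)$ the \emph{slope} of the interval $[a,b]$. Condition \eqref{eq:input} says that $[0,T]$ has positive slope. We bisect this interval repeatedly and always keep the half with the larger slope, which will make the method fast when $h$ oscillates little. By Example \ref{ex:line}, we also have to look beyond the line. So in every $q$-th iteration we test one more point, taken from a sequence that is dense in the ball. The result is Algorithm \ref{alg:search}, which is a correct method by construction.

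\begin{algorithm}[ht]
\caption{Safeguarded computation of a new $\varepsilon$-subgradient}\label{alg:search}
\begin{algorithmic}[1]
\Require Input $(x_0,\varepsilon,c,v)$, period $q\in\N$, dense sequence $(y_i)_i$ in $B_\varepsilon(x_0)$.
\State Set $j=1$ and $I_1=[0,T]$.
\State Let $t_j$ be the midpoint of $I_j$. If $\xi=g(x_0+t_jv)$ satisfies \eqref{eq:test}, then return $\xi$.
\State If $j=iq$ for some $i\in\N$ and $\xi=g(y_i)$ satisfies \eqref{eq:test}, then return $\xi$.
\State Let $I_{j+1}$ be the half of $I_j$ with the larger slope (the left one in case of a tie).
\State Increase $j$ by one and go to step 2.
\end{algorithmic}
\end{algorithm}

For a concrete choice of $(y_i)_i$, let $D:=\bigcup_{k\in\Z}2^{-k}\Z^n$ and $z\in\R^n$. We say that $(y_i)_i$ is \emph{anchored at $z$} if it contains every point of $z+D$ that lies in the interior of the ball. The \emph{grid sequence} anchored at $z$ lists exactly these points, without repetition and from coarse to fine, so that the points in $z+2^{-k}\Z^n$ form an initial segment for every $k$.

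\subsection{Proof of termination and its converse}

The set of points at which every oracle passes the test \eqref{eq:test} is
\[
G:=\{y\in\R^n:\ \ell(y,v)>-c\|v\|^2\}.
\]
It is open, since $\ell(\cdot,v)$ is lower semicontinuous. We first show that a correct method cannot avoid this test by making clever use of function values. The proof interpolates the data while controlling the derivative in one direction. Quantitative constructions of this kind appear in \cite{DY26,Ko26a}.

\begin{lemma}\label{lem:interpolation}
Let $n\ge2$. If a correct method stops for a locally Lipschitz function $f$, an oracle $g$ and an input $(x_0,\varepsilon,c,v)$, then $g(x)$ satisfies \eqref{eq:test} for one of the evaluated points $x\in B_\varepsilon(x_0)$.
\end{lemma}
\begin{proof}
Let $\xi$ be the returned vector. Let $x^1,\dots,x^k$ be the distinct evaluated points in $B_\varepsilon(x_0)$, including $x_0$ and $x_0+Tv$, and suppose that no $g(x^i)$ satisfies \eqref{eq:test}. Since $n\ge2$, there are vectors $u\neq0$ arbitrarily close to $v$ that are not parallel to any $x^i-x^j$, $i\ne j$. Fix such a $u$. If $\xi$ satisfies \eqref{eq:test}, then we take $u$ so close to $v$ that
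\begin{equation}\label{eq:separate}
\max_i\,\langle g(x^i),u\rangle<\langle\xi,u\rangle .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $u^\perp$. The points $\Pi x^i$ are distinct, so there are nonnegative functions $\chi_1,\dots,\chi_k\in C^\infty(u^\perp)$ with sum $1$ such that $\chi_i=1$ near $\Pi x^i$. The $C^\infty$ function
\[
F(x):=\sum_{i=1}^k\chi_i(\Pi x)\big(f(x^i)+\langle g(x^i),x-x^i\rangle\big)
\]
satisfies $F(x^i)=f(x^i)$ and $\nabla F(x^i)=g(x^i)$. Since $\Pi u=0$, we also have
\begin{equation}\label{eq:Fu}
\langle\nabla F(x),u\rangle=\sum_{i=1}^k\chi_i(\Pi x)\langle g(x^i),u\rangle\le\max_i\,\langle g(x^i),u\rangle\qquad\forall x\in B_\varepsilon(x_0).
\end{equation}
By adding smooth functions whose supports do not meet $B_\varepsilon(x_0)$, we can make $F$ reproduce the finitely many evaluations outside of the ball as well, without affecting \eqref{eq:Fu}.

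Now $(x_0,\varepsilon,c,v)$ is an input for $F$, and the method performs the same run on $F$ as on $f$. By correctness, $\xi$ satisfies \eqref{eq:test} and lies in $\partial_\varepsilon F(x_0)$. The first property gives \eqref{eq:separate}. The second one and \eqref{eq:Fu} contradict \eqref{eq:separate}.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $f:\R^n\to\R$ be locally Lipschitz.
\begin{enumerate}
\item[(a)] If $\partial f$ is minimal, then Algorithm \ref{alg:search} terminates for every input and every oracle.
\item[(b)] If $\partial f$ is not minimal and $c\in(0,1)$, then there are $p\in\R^n$, an oracle $g_p$ for $f_p:=f+\langle p,\cdot\rangle$ and an input $(x_0,\varepsilon,c,-g_p(x_0))$ for $f_p$ on which Algorithm \ref{alg:search} does not terminate. If $n\ge2$, then no correct method terminates on this instance.
\end{enumerate}
Thus Algorithm \ref{alg:search} terminates for all functions $f_p$, all inputs and all oracles if and only if $\partial f$ is minimal.
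\end{theorem}
\begin{proof}
(a) Let $U$ be the interior of $B_\varepsilon(x_0)$. If $G\cap U$ were empty, then \eqref{eq:minimal} with $d=v$ and $\alpha=-c\|v\|^2$ would contradict \eqref{eq:positive}. So $G\cap U$ is nonempty and open, and it contains some $y_i$. The algorithm stops in iteration $iq$ at the latest.

(b) By Lemma \ref{lem:minimal}, there are an open set $U$, a unit vector $d$, a number $\alpha$ and a point of differentiability $x_0\in U$ such that
\[
\ell(\cdot,d)\le\alpha\ \text{ on }U\qquad\text{and}\qquad\beta:=\langle\nabla f(x_0),d\rangle>\alpha .
\]
Let $g$ be an oracle with $\langle g(x),d\rangle=\ell(x,d)$ for all $x$, and put $\alpha_0:=\ell(x_0,d)\le\alpha$. Choose $\lambda>0$ with
\[
\alpha-\alpha_0<(1-c)\lambda<\beta-\alpha_0,
\]
and set $v:=\lambda d$, $p:=-g(x_0)-v$ and $g_p:=g+p$. Then $g_p$ is an oracle for $f_p$ with $v=-g_p(x_0)$. Since $\langle p,d\rangle=-\alpha_0-\lambda$, we get
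\[
\langle g_p(y),d\rangle\le\alpha-\alpha_0-\lambda<-c\lambda<\beta-\alpha_0-\lambda=\langle\nabla f_p(x_0),d\rangle\qquad\forall y\in U.
\]
By the last inequality, $f_p$ satisfies \eqref{eq:input} for all small $\varepsilon>0$. Fix such an $\varepsilon$ with $B_\varepsilon(x_0)\subseteq U$. By the first two inequalities, no $g_p(y)$ with $y\in B_\varepsilon(x_0)$ satisfies \eqref{eq:test}. So Algorithm \ref{alg:search} does not stop, and the remaining claim follows from Lemma \ref{lem:interpolation}.
\end{proof}

By Lemma \ref{lem:classes} and Example \ref{ex:line}, the assumption in (a) is strictly weaker than the one in \cite{Ge23}. The direction in (b) is the very first one that deterministic gradient sampling tries at $x_0$.

The oracle in (b) may differ from the gradient on a set of positive measure. If this is excluded, as it is in the randomized method of \cite{DDL22}, then minimality can be dropped.

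\begin{theorem}\label{thm:ae}
Let $f$ be locally Lipschitz, and let $g$ be an oracle with $g=\nabla f$ almost everywhere. Then there is a null set $E\subseteq\R^n$, depending only on $f$ and $g$, such that Algorithm \ref{alg:search} terminates for every input, provided that $(y_i)_i$ is anchored at a point $z\notin E$.
\end{theorem}
\begin{proof}
We use the classical fact that $A+D$ has full measure if $A$ has positive measure. To see this, convolve the indicator function of $A+D$ with a continuous kernel of compact support. The result is continuous and invariant under translations by the dense group $D$, so it is constant. Letting the kernel run through an approximate identity shows that the indicator function is constant almost everywhere, and the constant must be $1$.

For open balls $U,V\subseteq\R^n$ with rational centers and radii, consider the Lebesgue measurable set $A_{U,V}:=\{y\in U:g(y)\in V\}$. Let $E$ be the union of the complements of $A_{U,V}+D$ over all pairs for which $A_{U,V}$ has positive measure. As a countable union of null sets, $E$ is null.

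Let $z\notin E$ and fix an input. By \eqref{eq:positive}, the set of interior points $y$ of $B_\varepsilon(x_0)$ for which $g(y)$ satisfies \eqref{eq:test} has positive measure. It is the union of the sets $A_{U,V}$ with $U\subseteq B_\varepsilon(x_0)$ and $V$ contained in the open half-space \eqref{eq:test}. So one of these sets has positive measure. For this set we have $z\in A_{U,V}+D$, which means that $A_{U,V}$ contains a point of $z+D$. This point is one of the $y_i$, and the algorithm stops in iteration $iq$ at the latest.
\end{proof}

It is important that $E$ does not depend on the input. A descent method can therefore use its starting point as the anchor in all calls of the subroutine, although the later inputs depend on that point. The next result, proved in Appendix \ref{sec:appendix}, shows that no method can do without exceptions.

\begin{theorem}\label{thm:diff}
Let $n\ge2$ and $c\in(0,1)$. For every correct method, there is an everywhere differentiable function $f$ with Lipschitz constant $4$ such that $(0,1,c,-\nabla f(0))$ is an input on which the method does not terminate for the oracle $g=\nabla f$.
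\end{theorem}

Since the gradient of a differentiable function reproduces all directional derivatives, this obstruction also applies to the stronger oracle of \cite{ZLJ20,KL22}.

\subsection{Number of evaluations}

We now turn to the cost of the method. Write $s_j:=s(I_j)$. The idea is that every bisection step either discards a steep interval or doubles the slope above a given level.

\begin{lemma}\label{lem:doubling}
The sequence $(s_j)_j$ is nondecreasing. Let $i\le j$ and $\beta<s_i$. The points $t_i,\dots,t_{j-1}$ cut $I_i$ into $j-i+1$ pieces. If $P$ of them have a slope larger than $\beta$, then
\[
j-i+1\le P+\log_2\frac{s_j-\beta}{s_i-\beta}.
\]
\end{lemma}
\begin{proof}
The slope of an interval is the mean of the slopes of its halves. Hence $s_{k+1}\ge s_k$, and if the half discarded in iteration $k$ has a slope of at most $\beta$, then $s_{k+1}-\beta\ge2(s_k-\beta)$. The pieces are the $j-i$ discarded halves together with $I_j$, and $s_j>\beta$. So exactly $j-i+1-P$ discarded halves have a slope of at most $\beta$, and $s_j-\beta\ge2^{j-i+1-P}(s_i-\beta)$.
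\end{proof}

For a given input, let
\[
\sigma:=s([0,T])>0,\qquad\kappa:=\sup_{I\subseteq[0,T]}\frac{s(I)}{\sigma}\in[1,\infty),\qquad Z:=\{t\in(0,T):x_0+tv\notin G\}.
\]
For $\theta\in[0,1)$, cut $[0,T]$ at finitely many points of $Z$ and count the pieces with a slope larger than $\theta\sigma$. Let $N_\theta\in\N\cup\{\infty\}$ be the supremum of these counts. None of these quantities is needed to run the algorithm. In the following theorem, we do not count the two evaluations that come with the input.

\begin{theorem}\label{thm:count}
\begin{enumerate}
\item[(a)] For every locally Lipschitz $f$, every input, every oracle and every $\theta\in[0,1)$, Algorithm \ref{alg:search} performs at most
\[
N_\theta+\Big\lfloor\log_2\frac{\kappa-\theta}{1-\theta}\Big\rfloor
\]
iterations, and at most $1+1/q$ times as many evaluations.
\item[(b)] Let $n\ge2$ and $N\in\N$, and let $K>1$ not be a power of two. For every correct method, there are a $C^\infty$ function and an input with $N_0\le N$ and $\kappa\le K$ on which the method does not stop with fewer than $N+\lfloor\log_2K\rfloor$ evaluations.
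\end{enumerate}
\end{theorem}
\begin{proof}
(a) If iteration $j$ is reached, then $t_1,\dots,t_{j-1}\in Z$. Apply Lemma \ref{lem:doubling} with $i=1$ and $\beta=\theta\sigma$, and use $P\le N_\theta$ and $s_j\le\kappa\sigma$. The first $j$ iterations need at most $j+\lfloor j/q\rfloor$ evaluations.

(b) Let $k:=\lfloor\log_2K\rfloor$, so that $2^k<K$. We use the input $(0,1,c,e_1)$ and construct $f(x)=h(x_1)-cx_1$ with $h(0)=0$ and $h(1)=1$. Then $\sigma=1$. An evaluation at a point with first coordinate $\tau$ is determined by $h(\tau)$ and $h'(\tau)$. We always answer $h'(\tau)=0$, also for $\tau\in\{0,1\}$.

During the first $k$ evaluations, we maintain an interval $[a,b]$, starting with $[0,1]$. If $\tau\in(a,b)$, then we replace $[a,b]$ by the longer one of $[a,\tau]$ and $[\tau,b]$. We then answer $h(\tau)=0$ if $\tau\le a$ and $h(\tau)=1$ if $\tau\ge b$. At the end of this stage, $b-a\ge2^{-k}$. Let $h_0$ equal $0$ on $(-\infty,a]$, equal $1$ on $[b,\infty)$ and be affine on $[a,b]$. In the next $N-1$ evaluations, we answer $h(\tau)=h_0(\tau)$. (If the method stops earlier, then we carry on with arbitrary points.)

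The latter points cut $[a,b]$ into at most $N$ intervals. On each of them, replace the constant $h_0'=1/(b-a)<K$ by a $C^\infty$ function with the same integral that takes values in $(0,K]$ in the interior and vanishes to infinite order at both ends. Integration gives a function $h\in C^\infty(\R)$ that agrees with all answers and has $\kappa\le K$. The set $(0,1)\setminus Z=\{h'>0\}$ has at most $N$ components. In a partition by points of $Z$, every piece with positive slope contains one of them, so $N_0\le N$. None of the gradients seen in the first $k+N-1$ evaluations satisfies \eqref{eq:test}, and Lemma \ref{lem:interpolation} completes the proof.
\end{proof}

So for $\theta=0$, the iteration bound in (a) matches the lower bound exactly, and the safeguard costs at most the factor $1+1/q$.

To obtain bounds that hold for all inputs at once, let $\eta\ge0$. Consider $x\in\R^n$, a unit vector $d$, a level $\alpha\in\R$ and points $\tau_0<\dots<\tau_k$ with $\ell(x+\tau_id,d)\le\alpha$ for $0<i<k$. Count the indices $i\in\{1,\dots,k\}$ with
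\begin{equation}\label{eq:counted}
\frac{f(x+\tau_id)-f(x+\tau_{i-1}d)}{\tau_i-\tau_{i-1}}>\alpha+\eta .
\end{equation}
We call the supremum $m_\eta(f)$ of all these counts the \emph{oscillation number} of $f$. It is nonincreasing in $\eta$, and $N_\theta\le m_\eta(f)$ holds for $\eta=\theta\sigma/\|v\|$.

\begin{lemma}\label{lem:finite}
\begin{enumerate}
\item[(i)] If $f$ is semismooth \cite{Mi77b}, then $N_\theta<\infty$ for every input and every $\theta\in(0,1)$.
\item[(ii)] If $f$ is semialgebraic or, more generally, definable in an o-minimal structure on the real field, then $m_0(f)<\infty$.
\item[(iii)] If $f=f_1-f_2$ with convex $f_1,f_2:\R^n\to\R$, and $f_2$ has Lipschitz constant $M$, then $m_\eta(f)\le1+2M/\eta$ for all $\eta>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By semismoothness, the numbers $\langle\xi,v\rangle$, $\xi\in\partial f(x_0+tv)$, tend to a single limit when $t$ approaches a given point from one side. By compactness, there is a finite set $S\subseteq[0,T]$ containing $0$ and $T$ such that these numbers vary by at most $\theta\sigma$ on each component of $[0,T]\setminus S$. A piece that does not meet $S$ has its endpoints in $Z$. So $\langle\xi,v\rangle+c\|v\|^2\le\theta\sigma$ holds on all of it, and its slope is at most $\theta\sigma$ by the mean value theorem. Thus $N_\theta\le2|S|$.

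(ii) The graph of $\partial f$ is definable, so the sets $\{t:\ell(x+td,d)>\alpha\}$ form a definable family with parameters $(x,d,\alpha)$. The number of connected components in such a family is bounded by some $m\in\N$ \cite[Chapter 3]{vdD98}. Moreover, definable locally Lipschitz functions satisfy \eqref{eq:chain} \cite[Theorem 5.8]{DDK20}. Hence every interval $(\tau_{i-1},\tau_i)$ with \eqref{eq:counted} contains a point $t$ with $\ell(x+td,d)>\alpha$. Points from different intervals lie in different components, so $m_0(f)\le m$.

(iii) Let $\varphi(t):=f_1(x+td)$ and $\psi(t):=f_2(x+td)$, with one-sided derivatives $\varphi'_\pm$ and $\psi'_\pm$. Let $i<k$ satisfy \eqref{eq:counted}. From $\partial f\subseteq\partial f_1-\partial f_2$ and convexity, we obtain
\[
\varphi'_-(\tau_i)-\psi'_+(\tau_i)\le\alpha\qquad\text{and}\qquad\alpha+\eta<\varphi'_-(\tau_i)-\psi'_+(\tau_{i-1}).
\]
Thus $\psi'_+(\tau_i)-\psi'_+(\tau_{i-1})>\eta$. Since $\psi'_+$ is nondecreasing with values in $[-M,M]$, there are at most $2M/\eta$ such indices.
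\end{proof}

\begin{remark}
The cost of the safeguard can be bounded as well.

(a) Suppose that $G\cap B_\varepsilon(x_0)$ contains an open ball of radius $r<\varepsilon$. With a grid sequence, Algorithm \ref{alg:search} then stops within $q(9\varepsilon/r)^n$ iterations. Indeed, the grid with mesh size $2^{-k}\in[r/\sqrt n,2r/\sqrt n)$ meets this ball. The grid cubes centered in $B_\varepsilon(x_0)$ lie in $B_{2\varepsilon}(x_0)$, whose volume is at most $(2\pi e/n)^{n/2}(2\varepsilon)^n$, so there are at most $(9\varepsilon/r)^n$ of them.

For $n\ge2$, no correct method can guarantee to stop with fewer than $(\varepsilon/r-1)^n$ evaluated points. To see this, take the input $(0,\varepsilon,c,e_1)$ and always answer with the value $0$ and the gradient $-e_1$. With fewer points, comparing volumes shows that some closed ball of radius $r$ in $B_\varepsilon(0)$ contains none of them. A sum of smooth functions with small supports reproduces the answers and vanishes near that ball, and Lemma \ref{lem:interpolation} applies.

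(b) If $f$ is path differentiable, then $G$ meets the segment from $x_0$ to $x_0+Tv$ by \eqref{eq:chain}. The same holds for weakly lower semismooth $f$, by the theorem of \cite{Ge23} for an oracle that attains $\ell(\cdot,v)$. So $G$ contains an open subsegment of some relative length $w>0$. If every second $y_i$ is taken from the dyadic points of the segment, from coarse to fine, then the algorithm stops within $4q/w$ iterations, independently of $n$.
\end{remark}

\subsection{Consequences for the descent method}

Algorithm \ref{alg:descent} is deterministic gradient sampling \cite{MY12,GP21} with $c=1/2$, steps of length $\varepsilon$ and our subroutine. When it stops, $x$ is \emph{$(\varepsilon,\delta)$-critical}, i.e., $\partial_\varepsilon f(x)$ contains a vector of norm at most $\delta$. The vector $-v$ is an explicit certificate for this.

\begin{algorithm}[ht]
\caption{Deterministic gradient sampling}\label{alg:descent}
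\begin{algorithmic}[1]
\Require Starting point $z\in\R^n$, radius $\varepsilon>0$, tolerance $\delta>0$.
\State Set $x=z$ and $W=\{g(x)\}$.
\State Compute $v=-\argmin_{w\in\conv(W)}\|w\|$. If $\|v\|\le\delta$, then stop.
\State Let $x^+=x+\varepsilon v/\|v\|$. If $f(x^+)\le f(x)-\frac12\varepsilon\|v\|$, then set $x=x^+$ and $W=\{g(x)\}$, and go to step 2.
\State Apply Algorithm \ref{alg:search} to $(x,\varepsilon,\frac12,v)$, add the result to $W$ and go to step 2.
\end{algorithmic}
\end{algorithm}

Inserting Theorem \ref{thm:count} directly would leave the term $\log_2\kappa$ in the total cost. We can remove it by asking for a better subgradient when the slope has grown, so that long searches result in more progress. The \emph{adaptive variant} of Algorithm \ref{alg:descent} omits step 3 of Algorithm \ref{alg:search} and replaces the test in step 2 of Algorithm \ref{alg:search} by
\begin{equation}\label{eq:adaptive}
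\langle\xi,v\rangle+\|v\|^2>\frac{\rho_j}{8}\|v\|^2,\qquad\rho_j:=1+\frac{2s_j}{\|v\|^2}>1 .
\end{equation}

\begin{theorem}\label{thm:descent}
Let $f$ be locally Lipschitz and bounded below, and let $\Delta:=f(z)-\inf f$.
\begin{enumerate}
\item[(a)] If $\partial f$ is minimal, then Algorithm \ref{alg:descent} stops after finitely many evaluations for every oracle and all $z,\varepsilon,\delta$. If instead $g=\nabla f$ almost everywhere and all sequences $(y_i)_i$ are anchored at $z$, then for almost every $z$, it does so for all $\varepsilon,\delta$.
\item[(b)] If $f$ has Lipschitz constant $L$ and $m:=m_{\delta/8}(f)<\infty$, then for every oracle, the adaptive variant stops after at most
\[
\Big(1+\frac{2\Delta}{\varepsilon\delta}\Big)\Big(1+272\,(m+3)\frac{L^2}{\delta^2}\Big)
\]
evaluations.
\end{enumerate}
\end{theorem}
\begin{proof}
Every change of $x$ decreases $f$ by more than $\varepsilon\delta/2$, so at most $1+2\Delta/(\varepsilon\delta)$ points $x$ are visited. Fix one of them. In case (a), let $L$ be a bound for the norms in $\partial_\varepsilon f(x)$. We start with the usual estimate for the progress in step 4 (cf.\ \cite{ZLJ20,KL22}). Suppose that the subroutine returns $\xi$, let $v^+$ be the next direction, and put $\gamma:=\langle\xi,v\rangle+\|v\|^2\in(0,2L^2]$. For $\lambda:=\gamma/(4L^2)\in(0,1)$, we have
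\[
\|v^+\|^2\le\|-v+\lambda(\xi+v)\|^2\le\|v\|^2-2\lambda\gamma+4L^2\lambda^2=\|v\|^2-\frac{\gamma^2}{4L^2}.
\]
Unless $v^+=0$, it follows that
\begin{equation}\label{eq:progress}
\frac1{\|v^+\|^2}-\frac1{\|v\|^2}\ge\frac{\gamma^2}{4L^2\|v\|^4}.
\end{equation}

(a) Each call of the subroutine terminates by Theorem \ref{thm:main} or Theorem \ref{thm:ae}, and it yields $\gamma>\|v\|^2/2$. By \eqref{eq:progress}, only finitely many calls can be made at $x$ while $\|v\|>\delta$.

(b) Consider one call of the subroutine. The numbers $\rho_j$ are nondecreasing. Since $\delta<\|v\|\le L$ and $s_j\le L\|v\|+\|v\|^2/2$, they satisfy $1<\rho_j\le4L/\delta$. For $R\in\{1,2,4,\dots\}$, the iterations with $\rho_j\in[R,2R)$ are consecutive, and we call them a \emph{phase}. Let $i\le j$ be iterations of this phase that are carried out, and set
\[
d:=\frac{v}{\|v\|},\qquad\alpha:=\Big(\frac R4-1\Big)\|v\|,\qquad\beta:=\Big(\frac{3R}8-\frac12\Big)\|v\|^2 .
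\]
For $i\le k<j$, the test \eqref{eq:adaptive} has failed, so $\ell(x+t_kv,d)\le\alpha$. On a piece with a slope larger than $\beta$, the difference quotient of $f$ in the direction $d$ exceeds $(3R/8-1)\|v\|>\alpha+\delta/8$. Hence $P\le m$ in Lemma \ref{lem:doubling}. Furthermore,
\[
\frac{s_k-\beta}{\|v\|^2}=\frac{\rho_k}2-\frac{3R}8\in\Big[\frac R8,\frac{5R}8\Big)\qquad\text{for }i\le k\le j .
\]
The lemma gives $j-i+1\le m+\log_25$, so a phase has at most $m+2$ iterations.

As $(\rho_j)_j$ is bounded, the call terminates. Let $\rho$ be the last value of $\rho_j$. There were at most $1+\log_2\rho\le\rho^2$ phases. Together with the evaluation at the rejected point $x^+$, the call therefore costs at most $(m+3)\rho^2$ evaluations. On the other hand, $\gamma>\rho\|v\|^2/8$, so the right-hand side of \eqref{eq:progress} is at least $\rho^2/(256L^2)$.

All calls at $x$ except for a last one are followed by a direction with $\|v^+\|>\delta$. Summing \eqref{eq:progress} shows that their values $\rho^2$ add up to at most $256L^2/\delta^2$. In particular, there is a last call if there is any, and it has $\rho^2\le16L^2/\delta^2$. Including the evaluation at $x$ itself, we spend at most $1+272(m+3)L^2/\delta^2$ evaluations for each visited point.
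\end{proof}

If Algorithm \ref{alg:descent} is run for sequences $\varepsilon_k\to0$ and $\delta_k\to0$, then every accumulation point of the results is Clarke critical, by upper semicontinuity of $\partial f$.

For differences of convex functions, Lemma \ref{lem:finite}(iii) recovers the order $\varepsilon^{-1}\delta^{-4}$ of \cite[Theorem 6.6]{KL22}, now for arbitrary subgradients. For definable functions, Lemma \ref{lem:finite}(ii) gives the order $\varepsilon^{-1}\delta^{-3}$, and the dimension enters only through $m_0(f)$. This is the order of the randomized methods in \cite{ZLJ20,DDL22}. On the class of all Lipschitz functions, it is optimal for zero-respecting methods \cite{Ko26b}. We do not claim that it is optimal for a fixed oscillation number.

\section{Examples}\label{sec:examples}

We first return to the function on which all line searches fail, and then illustrate the assumptions of Theorems \ref{thm:main} and \ref{thm:descent}.

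\begin{example}
\begin{enumerate}
\item[(a)] In Example \ref{ex:line}, let $\varepsilon=1$ and use the grid sequence anchored at $0$. It begins with the nine points of $\{-1/2,0,1/2\}^2$. Three of them lie on the axis, and $f$ vanishes near the other six. So Algorithm \ref{alg:search} returns $\xi=0$ within $4q$ iterations, which proves that $0\in\partial_\varepsilon f(0)$.
\item[(b)] Let $C\subseteq\R$ be a Cantor set of positive measure, and let $f$ be the distance to $C$. An open set $U$ that meets $C$ contains a whole bounded component of $\R\setminus C$, on which $f$ consists of two affine pieces with derivatives $1$ and $-1$. Hence $\partial f=[-1,1]$ on $C$, so $f$ is not essentially smooth. Nevertheless, \eqref{eq:minimal} holds. If $U$ meets $C$, then its premise forces $\alpha\ge|d|$. Otherwise, $\partial f$ is a singleton almost everywhere in $U$. Thus Theorem \ref{thm:main}(a) applies, even to oracles that differ from the gradient on a set of positive measure.
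\item[(c)] Let $f$ be affine on each of $M$ closed, full-dimensional polyhedra that cover $\R^n$. Then $\partial f(y)$ depends only on which polyhedra contain $y$. A line meets each polyhedron in an interval, so after removing at most $2M$ points, $\partial f$ is constant on each of the remaining intervals of the line. The proof of Lemma \ref{lem:finite}(ii) gives $m_0(f)\le2M+1$. So Algorithm \ref{alg:search} needs at most $2M+1+\log_2\kappa$ iterations. For comparison, the estimate in \cite[Corollaries 5.6 and 5.8]{KL22} is of the order of the number of breakpoints of $h$ \emph{times} $L_h/\sigma$, where $L_h\ge\kappa\sigma$ is the Lipschitz constant of $h$.
\end{enumerate}
\end{example}

\section{Conclusion and future work}\label{sec:conclusion}

We have shown that, for arbitrary subgradients and up to linear terms, the subproblem of deterministic gradient sampling in dimension $n\ge2$ can be solved in finitely many steps exactly when the Clarke subdifferential is minimal. If gradients are available almost everywhere, then local Lipschitz continuity is enough for almost every starting point. A single method achieves both, and its number of iterations is optimal in terms of $N_0$ and $\kappa$.

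Two questions remain open. First, the function $F$ in Lemma \ref{lem:interpolation} may have a much larger Lipschitz constant than $f$. Our converse results therefore do not cover methods that are given such a constant, and the corresponding class of functions has yet to be determined. Second, the lower bound in Theorem \ref{thm:count} concerns a single call of the subroutine. We do not know whether the factor $m$ in Theorem \ref{thm:descent} can be reduced by sharing information between calls.

\appendix
\section{A differentiable function on which a given method fails}\label{sec:appendix}

\begin{proof}[Proof of Theorem \ref{thm:diff}]
We construct $f(x)=\phi(x_1)-x_1$ while the method runs on the input $(0,1,c,e_1)$, by flattening $\phi$ at every evaluated point. To keep the limit differentiable, we use, as in \cite{KS74}, the $C^1$ function
\[
\Psi(s):=2\sgn(s)\big(\sqrt{1+|s|}-1\big),\qquad\Psi'(s)=(1+|s|)^{-1/2},
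\]
which satisfies
\begin{equation}\label{eq:KS}
0\le\frac{\Psi(b)-\Psi(a)}{b-a}\le4\Psi'(a)\qquad\forall a\neq b.
\end{equation}
Indeed, for $ab\ge0$ the quotient equals $2/(\sqrt{1+|a|}+\sqrt{1+|b|})$. For $ab<0$ and $\mu:=\max\{|a|,|b|\}$, it is at most $2\Psi(\mu)/\mu=4/(\sqrt{1+\mu}+1)$.

\emph{Step 1: Flattening.} Let $\phi_0(t):=t$. For points $\tau_1=0$, $\tau_2=1$, $\tau_3,\dots$ that are revealed one at a time, we construct $\phi_k\in C^1(\R)$ such that
\begin{enumerate}
\item[(i)] $-3\le\phi_k'\le2-2^{-k}$ on $\R$,
\item[(ii)] $\phi_k=\phi_{k-1}$ near $\tau_1,\dots,\tau_{k-1}$, and $\phi_k'(\tau_i)\le0$ for all $i\le k$,
\item[(iii)] $\phi_k(0)=0$ and $\phi_k(1)=1$.
\end{enumerate}
Let $a:=\phi_{k-1}'(\tau_k)$. If $a\le0$, then set $u_k:=w_k:=0$ and $\phi_k:=\phi_{k-1}$. Otherwise $a\in(0,2]$. Choose a compact interval $J$ of length less than $1$, centered at $\tau_k$, on which $\phi_{k-1}'>0$. By (ii), it contains none of the earlier points. Let $\chi\in C^\infty(\R)$ be supported in $J$ and equal to $1$ near $\tau_k$. For $r>0$, put
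\[
u_k(t):=ar\,\Psi\Big(\frac{t-\tau_k}{r}\Big),\qquad w_k:=(1-\chi)u_k .
\]
For $t\ne\tau_k$, we have $|u_k(t)|\le2a\sqrt{r|t-\tau_k|}$ and $0<u_k'(t)\le a\sqrt{r/|t-\tau_k|}$. So $w_k'=(1-\chi)u_k'-\chi'u_k$ tends to zero uniformly as $r\to0$. Fix $r$ with $|w_k'|\le2^{-k}$ and define
\[
\phi_k:=\phi_{k-1}-u_k+w_k=\phi_{k-1}-\chi u_k .
\]
Then $\phi_k'\le\phi_{k-1}'+2^{-k}$ everywhere, $\phi_k'\ge-a-2^{-k}\ge-3$ on $J$, and $\phi_k=\phi_{k-1}$ outside of $J$. This proves (i), and (ii) follows since $\phi_k'(\tau_k)=0$. Property (iii) holds because $u_k(\tau_k)=0$ and each of the points $0$ and $1$ either equals $\tau_k$ or lies outside of $J$. Note also that $\phi_1'(0)=0$.

\emph{Step 2: Answering the method.} Let $x^1:=0$ and $x^2:=e_1$. For $k\ge3$, let $x^k$ be the next point requested by the method, or $x^k:=0$ if there is none. Let $\tau_k$ be the first coordinate of $x^k$. At $x^k$, we answer with the value $\phi_k(\tau_k)-\tau_k$ and the gradient $(\phi_k'(\tau_k)-1)e_1$.

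\emph{Step 3: Passing to the limit.} For all $t\in\R$ and $K\in\N$, (i) implies
\[
\sum_{k=1}^Ku_k'(t)=1-\phi_K'(t)+\sum_{k=1}^Kw_k'(t)\le5 .
\]
By \eqref{eq:KS}, the difference quotient of $u_k-w_k$ between $t$ and any $t'\neq t$ is bounded in absolute value by $4u_k'(t)+2^{-k}$. This bound is summable in $k$ and does not depend on $t'$. Taking $t=0$ and using (iii), we see that $\phi:=\lim_k\phi_k$ exists pointwise. By dominated convergence for series, $\phi$ is differentiable at every $t$, with $\phi'(t)=\lim_k\phi_k'(t)\in[-3,2]$.

Hence $f(x):=\phi(x_1)-x_1$ is differentiable and has Lipschitz constant $4$. By (ii), it agrees with all answers from Step 2, so the method performs exactly this run on $f$. We have $\nabla f(0)=-e_1$ and $f(e_1)=f(0)$, so $(0,1,c,-\nabla f(0))$ is an input. Finally, $\langle\nabla f(x^k),e_1\rangle\le-1<-c$ for all $k$. By Lemma \ref{lem:interpolation}, the method does not stop.
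\end{proof}

\end{document}
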